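\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{appxlem}{Lemma}[subsection]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\KR}{K^{\mathrm{D}}_{\mathrm{LQR}}}
\newcommand{\KG}{K^{\mathrm{D}}_{\mathrm{LQG}}}
\newcommand{\KT}{K^{\mathrm{tr}}_{\mathrm{LQG}}}
\newcommand{\ttl}[1]{\textbf{\textit{(#1)}}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

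\title{\bf On the Hidden Poles of the Data-Driven\\ Linear Quadratic Gaussian Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Quadratic Gaussian (LQG) controller can be written as a static
gain on a window of past inputs and outputs. Al Makdah and Pasqualetti gave
a formula for this gain that uses $N$ open-loop and $M$ closed-loop
experiments. We ask whether the resulting gain stabilizes the plant. With $n$
states and $m\ge2$ inputs, the gain adds $n(m-1)$ poles to the optimal loop.
We show that these poles remain random as $N\to\infty$, and we find their
limit law. At the smallest $M$ prescribed for the formula, the limiting
probability of infinite cost is exactly $3/8$ for every nondegenerate problem
with $n=m=2$. For fixed $m$, it tends to one exponentially in $n$, uniformly
over problems. Lowering it to $\delta$ takes order $n\log(n/\delta)$ surplus
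closed-loop experiments for the easiest problems and order
$n^2\log(1/\delta)$ for the hardest, with matching bounds in both cases. A
rank truncation removes the failure.
\end{abstract}

\section{Introduction}
Let a plant with state $x(t)\in\real^n$, input $u(t)\in\real^m$, and output
$y(t)\in\real^p$ evolve as
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),
\end{equation}
and let controllers be ranked by the LQG cost
\begin{equation}\label{eq:cost}
J=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}
\E\big[x(t)^\T Q_xx(t)+u(t)^\T R_uu(t)\big],\qquad Q_x\succeq0,\ R_u\succ0 .
\end{equation}
Suppose that
\begin{itemize}
\item[(A1)] $x(0)$ and all the $w(t)$ and $v(t)$ are independent, centered,
and Gaussian, with positive definite covariances $\Sigma_0$, $Q_w$, and $R_v$;
\item[(A2)] $(A,B)$ is controllable, while $(A,C)$ and $(A,Q_x^{1/2})$ are
observable.
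\end{itemize}
If $K$ is the Linear Quadratic Regulator (LQR) gain and $H$ the steady-state
Kalman gain, the optimal cost $J^*$ is attained by
\begin{equation}\label{eq:ctrl}
s(t+1)=A_cs(t)+Hy(t+1),\qquad u(t)=Ks(t),\qquad A_c=(I-HC)(A+BK).
\end{equation}
We study the nondegenerate multi-input case:
\begin{itemize}
\item[(A3)] $K$ has rank $m\ge2$, and the realization $(A_c,H,K)$ is minimal.
\end{itemize}
A \emph{problem} is a choice of \eqref{eq:sys}--\eqref{eq:cost} satisfying
(A1)--(A3). Eliminating $s$ from \eqref{eq:ctrl} gives the static law
\cite{behavioral}
\begin{equation}\label{eq:window}
u(t+n)=\Theta\,\col\big(u(t),\dots,u(t+n-1),\,y(t+1),\dots,y(t+n)\big).
\end{equation}
Al Makdah and Pasqualetti \cite{source} estimate $\Theta$ in two stages. They
learn an LQR gain and a finite-horizon Kalman filter from $N$ open-loop
experiments. They then run this pair in $M\ge n+nm+np$ closed-loop
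experiments and fit \eqref{eq:window} by least squares. The purpose of the
fitted gain is to control the plant beyond the horizon of the data, so it is
natural to ask whether it is stabilizing, and how large $M$ must be for this
to happen.

\medskip\noindent\textbf{Related work.}
Upper bounds on the cost of LQG controllers designed from identified models
appear in \cite{mania,zheng}, and lower bounds for arbitrary learners in
\cite{fragility}. The direct formula studied here comes with an error bound
\cite[Theorem 3.3]{source}, from which its convergence is inferred. That
bound contains a data-dependent factor, and we show that convergence fails
when $m\ge2$.

The underlying degeneracy is known. Guo et al.\ \cite{imitation} observe that
exact multi-input LQG data are rank deficient, so that many gains satisfy
\eqref{eq:window}. The closest stability result is \cite{nonminimal}:
data-driven input-output representations contain non-minimal modes, which may
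be unstable, but the representation selected by the Moore--Penrose inverse
has only stable ones. For scalar linear prediction this goes back to
Kumaresan \cite{kumaresan}. These statements concern exact representations.
The formula of \cite{source} is also a Moore--Penrose solution, and its data
are asymptotically exact, yet we find that the guarantee does not carry over.

Related phenomena occur elsewhere. Small noise can change the solution of
semidefinite programs for direct LQR design drastically \cite{zeng}, cloned
policies can be unstable in directions that the expert does not visit
\cite{pitfalls}, and estimates of unidentified econometric coefficients have
nondegenerate limit laws \cite{phillips}. We borrow from \cite{delsarte} the
idea of locating the zeros of a predictor through a numerical range. We know
of no earlier description of the law of the hidden poles of a learned
controller, or of the number of experiments that makes them stable.

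\medskip\noindent\textbf{Contributions of the paper.}
First, we find the limit law of the gain of \cite{source} and of its
closed-loop poles. Second, we bound the limiting probability of instability
from both sides, in terms of the dimensions only. Third, we construct
problems that attain each bound. For fixed $m$ and large $n$, this determines
the best-case and worst-case number of closed-loop experiments up to
constants. Finally, we show that a truncated pseudoinverse is consistent and
stabilizing with only $n+np$ closed-loop experiments.

\medskip\noindent\textbf{Organization of the paper.}
Section \ref{sec:setup} defines the estimator and its hidden poles. Section
\ref{sec:main} states the results, and Section \ref{sec:concl} lists what
remains open. The Appendix holds the proofs.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\Fro$ for
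the Frobenius norm, and $\dist$ for the Frobenius distance. The symbols
$\dagger$, $*$, and $\col$ denote pseudoinverse, conjugate transpose, and
vertical stacking. A matrix is stable if its spectrum lies in the open unit
disc. A standard Gaussian matrix has independent $\mc N(0,1)$ entries, and
$\mc Q(x)=\Prob[\mc N(0,1)>x]$. Convergence in distribution is written
$\Rightarrow$, and $O_P$, $o_P$ are orders in probability. The forward shift
of signals is $\sigma$.

\section{Problem formulation and preliminary results}\label{sec:setup}
The open-loop data are $N$ independent trajectories of \eqref{eq:sys} of
horizon $T$, driven by independent inputs $u(t)\sim\mc N(0,\Sigma_u)$ with
$\Sigma_u\succ0$. With one column per trajectory, let $X_t$ hold the states
at time $t$, and let $U_t$ and $Y_t$ hold the inputs $u_0^t$ and outputs
$y_0^t$ up to time $t$. Let $\KR$ be an estimate of $K$ computed from these
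data. Each of the $M$ closed-loop experiments uses a fresh initial state,
fresh noise, and the policy
\begin{equation}\label{eq:policy}
u(t)=\KR\,s(t),\qquad
s(t)=X_t\begin{bmatrix}U_{t-1}\\Y_t\end{bmatrix}^\dagger
\begin{bmatrix}u_0^{t-1}\\y_0^t\end{bmatrix},\qquad 0\le t\le T .
\end{equation}
Let $U_+\in\real^{m\times M}$ collect the inputs $u(T)$ of these experiments,
and let $Z\in\real^{n(m+p)\times M}$ collect the windows in
\eqref{eq:window} for $t=T-n$. The gain of \cite[Theorem 3.3]{source} is
\begin{equation}\label{eq:est}
\KG=U_+Z^\dagger .
\end{equation}

\begin{assumption}\ttl{Abundant open-loop data}\label{as:regime}
The problem and $M$ are fixed. As $N\to\infty$, we have $T\to\infty$,
$N/T^3\to\infty$, and $\sqrt T\,\|\KR-K\|\to0$ in probability.
\end{assumption}

Any estimate with error $O_P(N^{-1/2})$ qualifies. By
\cite[Theorem 3.1]{source}, so does the direct LQR estimate of that paper
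when $N$ grows fast enough relative to $T$.

To a gain $\Theta=[\Theta^u_0\cdots\Theta^u_{n-1}\ \Theta^y_1\cdots\Theta^y_n]$
we associate
\[
D_u(z)=z^nI-\sum_{j=0}^{n-1}\Theta^u_jz^j,\qquad
D_y(z)=\sum_{j=1}^{n}\Theta^y_jz^j,\qquad
\mc D(z)=\begin{bmatrix}zI-A&-B\\-D_y(z)C&D_u(z)\end{bmatrix}.
\]
The loop \eqref{eq:sys}, \eqref{eq:window} reads
$\mc D(\sigma)\col(x,u)=\col(w,D_y(\sigma)v)$. Its \emph{poles} are the roots
of $\det\mc D$, which is monic of degree $n+nm$. The gain is
\emph{stabilizing} if all poles lie in the open unit disc. We write
$J(\Theta)$ for the cost of this loop when the first $n$ inputs are zero. The
gain is \emph{exact} if \eqref{eq:window} holds along \eqref{eq:ctrl} for
every initial state and every signal $y$.

We now parametrize the exact gains. Let $\mc V_+$ be the space of row
polynomials $\psi(z)=\sum_{j=0}^{n-1}\psi_jz^j$, with
$\psi_j\in\real^{1\times n}$, such that
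\begin{equation}\label{eq:module}
\psi(z)(zI-A_c)=d_\psi(z)K\quad\text{for some row polynomial }d_\psi .
\end{equation}
Let $\mc V\subset\mc V_+$ be the subspace with $\psi_{n-1}=0$. We use the
inner product
\begin{equation}\label{eq:ip}
\langle\psi,\psi'\rangle=\sum_j\psi_j\Sigma\,\psi_j'^{\,*},\qquad
\Sigma=(I-HC)Q_w(I-HC)^\T+HR_vH^\T .
\end{equation}
Here $\Sigma\succ0$, because $R_v\succ0$ makes $I-HC$ invertible. Let the
rows of $\Psi(z)$ be an orthonormal basis of $\mc V$, and let the rows of
$P(z)$ complete it to an orthonormal basis of $\mc V_+$. Since
$z\mc V\subset\mc V_+$, there are real matrices $A_h$ and $B_h$ with
\begin{equation}\label{eq:AhBh}
z\Psi(z)=A_h\Psi(z)+B_hP(z).
\end{equation}

\begin{lemma}\ttl{Exact gains and hidden poles}\label{lem:exact}
Let $h=n(m-1)$. Then $\Psi$ has $h$ rows, $P$ has $m$ rows, and the
coefficient of $z^{n-1}$ in $P$ is $\Lambda^{-1}K$ for an invertible
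$\Lambda$. Moreover:
\begin{enumerate}
\item The equations $D_uK=\Lambda(P+\Gamma\Psi)(zI-A_c)$ and
$D_y=z\Lambda(P+\Gamma\Psi)H$ define an affine bijection
$\Gamma\mapsto\Theta(\Gamma)$ from $\real^{m\times h}$ onto the exact gains.
\item The poles of $\Theta(\Gamma)$ are the eigenvalues of $A+BK$, of
$F=(I-HC)A$, and of $A_h-B_h\Gamma$.
\item $A_hA_h^\T+B_hB_h^\T=I$, and $A_h$ is stable.
\end{enumerate}
\end{lemma}

The first two matrices in (ii) are stable and carry the poles of the optimal
loop. We call the eigenvalues of $A_h-B_h\Gamma$ the \emph{hidden poles}.

\section{Stability of the data-driven LQG gain}\label{sec:main}
We measure the surplus of closed-loop experiments by
\[
k=M-n(m+p)+m .
\]
The smallest sample size allowed in \cite{source}, $M=n+nm+np$, corresponds
to $k=n+m$.

\begin{theorem}\ttl{Limit law of the gain}\label{thm:law}
Let $k\ge m$ and let Assumption \ref{as:regime} hold. Then
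$\KG\Rightarrow\Theta(\Gamma)$, where $\Gamma\in\real^{m\times h}$ is random
with density proportional to
\begin{equation}\label{eq:t}
\det(I+\Gamma\Gamma^\T)^{-(k+h)/2}.
\end{equation}
Moreover,
\[
\lim\Prob[\KG\text{ is not stabilizing}]=\lim\Prob[J(\KG)=\infty]=\beta_k,
\]
where $\beta_k=\Prob[A_h-B_h\Gamma\text{ is not stable}]$ lies strictly
between $0$ and $1$.
\end{theorem}

Appendix \ref{app:law} gives the proof. The mechanism is as follows. The
optimal loop leaves $h$ directions of the window unexcited. Under
\eqref{eq:policy} they are excited only by the error of the learned filter,
which has size $\sqrt{T/N}$. The regression residual comes from the same
error and has the same size, so the ratio of the two does not shrink with
$N$. Thus $\KG$ approaches the set of exact gains, but it lands at a random
point of that set. The factor $c_4$ in \cite[Theorem 3.3]{source} contains
$Z^\dagger$, whose norm is of order $\sqrt{N/T}$, which is why convergence
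does not follow from that bound. For $m=1$, the case simulated in
\cite{source}, we have $h=0$ and our proof gives consistency.

\begin{example}\ttl{Two states and two inputs}\label{ex:two}
For $n=m=2$, the law of the hidden poles is the same for all problems. We
show in Appendix \ref{app:ex} that
\begin{equation}\label{eq:two}
\beta_k=2^{-k}\Big(1+k\,\E\big[(|\alpha_1|+|\alpha_2|)^{k-1}\big]\Big),
\end{equation}
where $\alpha$ is uniform on the unit sphere of $\real^3$. At $M=n+nm+np$
this gives $\beta_4=3/8$, even when the plant is open-loop stable.
\end{example}

More open-loop data cannot remove this failure, but more closed-loop data
can. The next two results determine how many are needed.

\begin{theorem}\ttl{Bounds for all problems}\label{thm:bounds}
There are an absolute constant $c_2$, and constants $c_1>0$ and $n_0$
depending only on $m$, such that every problem satisfies the following.
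\begin{enumerate}
\item If $k\ge n\ge n_0$, then
$1-\beta_k\le\exp\big(-c_1\,n\,e^{-c_2k/n}\big)$.
\item If $\delta\in(0,1)$ and $k\ge216\,n^2\big(m+\log(3/\delta)\big)$, then
$\beta_k\le\delta$.
\item $\limsup_{k\to\infty}\beta_k^{1/k}\le\cos\frac{\pi}{2n}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\ttl{Easiest and hardest problems}\label{thm:sharp}
Let $n\ge m\ge2$ and $p\ge1$.
\begin{enumerate}
\item On a nonempty open set of problems, $\beta_k\le\delta$ whenever
$\delta\in(0,1)$ and $k\ge c_3\,n\big(m+\log(n/\delta)\big)$. Here $c_3$ is
an absolute constant.
\item On another nonempty open set of problems,
$\beta_k\ge\mc Q\big(2\sqrt{mk}/n\big)$ for all $k\ge m$.
\item For $m=2$, the supremum of $\liminf_k\beta_k^{1/k}$ over problems
equals $\cos\frac{\pi}{2n}$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:bounds} and \ref{app:sharp}. We note
two consequences for fixed $m$. First, at $M=n+nm+np$, the limiting
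probability that $\KG$ is stabilizing is exponentially small in $n$ for
\emph{every} problem. Second, let $k(\delta)$ be the least $k_0\ge n$ such
that $\beta_k\le\delta$ for all $k\ge k_0$. For $n$ large in terms of $m$,
and for all $\delta\le1/4$,
\begin{equation}\label{eq:complexity}
\min_{\text{problems}}k(\delta)\asymp n\log\frac n\delta,\qquad
\max_{\text{problems}}k(\delta)\asymp n^2\log\frac1\delta,
\end{equation}
with constants that depend only on $m$. Indeed, if $\beta_k\le\delta$, then
Theorem \ref{thm:bounds}(i) gives $c_1ne^{-c_2k/n}\le2\delta$, and on the set
in Theorem \ref{thm:sharp}(ii) we have $k\ge n^2\mc Q^{-1}(\delta)^2/(4m)$.
Theorems \ref{thm:sharp}(i) and \ref{thm:bounds}(ii) supply the upper bounds.
No stability margin, noise level, or condition number enters
\eqref{eq:complexity}.

\begin{remark}\ttl{Imitation of a slightly noisy expert}
The proof of the limit law uses the learned filter only to show that
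\eqref{eq:policy} behaves like \eqref{eq:ctrl} with small white Gaussian
noise in the state update. The same law therefore arises when
\eqref{eq:window} is fitted to $M$ independent stationary windows of an
expert with such noise, as its size tends to zero. In that case $\Sigma$ in
\eqref{eq:ip} is the normalized, positive definite covariance of the noise.
\end{remark}

Finally, the failure disappears if the unexcited directions are discarded.
Their number is known, because the open-loop data include the state.

\begin{theorem}\ttl{Truncated data-driven gain}\label{thm:fix}
Let $M\ge n+np$ and let Assumption \ref{as:regime} hold. Let $\widetilde Z$
retain the $n+np$ largest singular values of $Z$, and set
$\KT=U_+\widetilde Z^\dagger$. Let $\Theta^\circ$ be the exact gain of least
Frobenius norm. Then
\[
\|\KT-\Theta^\circ\|=O_P(\varepsilon_N),\qquad
\varepsilon_N=\sqrt{T/N}+\|\KR-K\|+\rho^T,
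\]
for some $\rho\in(0,1)$ that depends on the problem. The hidden poles of
$\Theta^\circ$ have modulus at most $\cos\frac{\pi}{n+1}$. Hence $\KT$ is
stabilizing with probability tending to one, and
$J(\KT)-J^*=O_P(\varepsilon_N^2)$.
\end{theorem}

This is proved in Appendix \ref{app:fix}. The stability of $\Theta^\circ$ is
the minimum-norm phenomenon of \cite{kumaresan,nonminimal}. The role of the
truncation is to make the estimator converge to that gain.

\section{Conclusion}\label{sec:concl}
For multi-input plants, the least-squares LQG gain has hidden poles that stay
random however accurate the learned filter and regulator become. We found
their law and the extreme numbers of closed-loop experiments that make them
stable, and we showed that a rank truncation avoids the difficulty. Three
points remain open. Our probabilities are limits in $N$ and $T$, and we give
no rate for that convergence. The dependence of \eqref{eq:complexity} on $m$
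is not determined. The constants in Theorem \ref{thm:bounds}(i) establish its
order but are far too crude for numerical use.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Technical lemmas}
\begin{appxlem}\ttl{Gaussian matrices}\label{lem:gauss}
Let $G\in\real^{a\times b}$ be standard Gaussian, with $a\le b$, and let
$t\ge0$.
\begin{enumerate}
\item $\E\|G\|\le\sqrt a+\sqrt b$. For $f$ that is $1$-Lipschitz in the
Frobenius norm, each of the inequalities $f(G)\le\E f(G)+t$ and
$\sigma_{\min}(G)\ge\sqrt b-\sqrt a-t$ fails with probability at most
$e^{-t^2/2}$.
\item If $\mc A=-\mc A$ is a Borel set and $G_0$ is fixed, then
$\Prob[G-G_0\in\mc A]\ge e^{-\|G_0\|_\Fro^2/2}\,\Prob[G\in\mc A]$.
\item For every nonempty Borel set $\mc A$,
$\Prob[G\in\mc A]\le\exp\big(-\frac12\E\dist(G,\mc A)^2\big)$.
\end{enumerate}
\end{appxlem}
\begin{proof}
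For (i) see \cite[Section 5.3.1]{vershynin}. The left side of (ii) equals
$e^{-\|G_0\|_\Fro^2/2}\,\E[1_{\mc A}(G)\cosh\operatorname{tr}(G_0^\T G)]$.
For (iii), Talagrand's inequality \cite{talagrand} states that the squared
$2$-Wasserstein distance of a law from the standard Gaussian law is at most
twice its relative entropy. Apply it to the law of $G$ given $G\in\mc A$,
whose relative entropy is $-\log\Prob[G\in\mc A]$.
\end{proof}

\begin{appxlem}\ttl{Matrix $t$ law \cite{dickey}}\label{lem:t}
Let $k\ge m$. Let $G$, $G_0$, $G_1$, $G_2$ be independent standard Gaussian
matrices of sizes $m\times h$, $m\times k$, $m\times(k+h-m)$, and
$h\times(k+h-m)$, and let $W=G_0G_0^\T$. Then both $W^{-1/2}G$ and
$G_1G_2^\dagger$ have density proportional to \eqref{eq:t}.
\end{appxlem}

\begin{appxlem}\ttl{Fej\'er's inequality}\label{lem:fejer}
Let $\psi$ be a polynomial of degree less than $r$ with coefficients in an
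inner product space. For the coefficientwise inner product,
$|\langle z\psi,\psi\rangle|\le\cos(\frac{\pi}{r+1})\|\psi\|^2$.
\end{appxlem}
\begin{proof}
The left side is at most $\sum_j\|\psi_j\|\|\psi_{j+1}\|$, and the adjacency
matrix of a path on $r$ vertices has norm $2\cos\frac{\pi}{r+1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exact}}
For a row polynomial $d$, the remainder of $d(z)K$ on right division by
$zI-A_c$ is $\varpi(d)=\sum_jd_jKA_c^j$. Since $K$ has full row rank,
$\psi\mapsto d_\psi$ is well defined, injective, and raises the degree by
one. It identifies $\mc V$ and $\mc V_+$ with the elements of $\ker\varpi$ of
degree at most $n-1$ and $n$, respectively. By observability, $\varpi$ maps
the polynomials of degree at most $n-1$ onto $\real^{1\times n}$. Hence
$\dim\mc V=h$ and $\dim\mc V_+=h+m$. The map sending $\psi\in\mc V_+$ to the
coefficient of $z^n$ in $d_\psi$ has kernel $\mc V$, so it sends $P$ to an
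invertible matrix $\Lambda^{-1}$.

(i) If $s(t+1)=A_cs(t)+Hy(t+1)+\eta(t+1)$ and $u=Ks$, then \eqref{eq:module}
gives
\begin{equation}\label{eq:resid}
d_\psi(\sigma)u-\sigma\psi(\sigma)Hy=\sigma\psi(\sigma)\eta,\qquad\psi\in\mc V_+ .
\end{equation}
Taking $\eta=0$ shows that $\Theta(\Gamma)$ is exact. Conversely, let
$\Theta$ be exact. Taking $y=0$ gives $\varpi(D_u)=0$, so
$D_uK=P'(zI-A_c)$, where $P'$ has rows in $\mc V_+$ and leading coefficient
$K$. Thus $P'=\Lambda(P+\Gamma\Psi)$ for a unique $\Gamma$, and
\eqref{eq:resid} forces $D_y=zP'H$.

(ii) By \eqref{eq:AhBh},
\begin{equation}\label{eq:shift}
z\Psi=(A_h-B_h\Gamma)\Psi+B_h(P+\Gamma\Psi).
\end{equation}
On row polynomials of degree at most $n-1$, the block companion map
$\mc C(d)=zd-d_{n-1}D_u$ has characteristic polynomial $\det D_u$. It
satisfies $\varpi(\mc C(d))=\varpi(d)A_c$, and by \eqref{eq:shift} its
restriction to $\ker\varpi\cong\mc V$ has matrix $A_h-B_h\Gamma$. Therefore
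\[
\det D_u=\det(zI-A_c)\,q_\Gamma(z),\qquad q_\Gamma(z):=\det(zI-A_h+B_h\Gamma).
\]
Since $D_u^{-1}D_y=zK(zI-A_c)^{-1}H$, a Schur complement gives
\[
\det\mc D=q_\Gamma\cdot\det(zI-A)\det(zI-A_c)
\det\big(I-zK(zI-A_c)^{-1}HC(zI-A)^{-1}B\big).
\]
The product after $q_\Gamma$ is the characteristic polynomial of the loop
\eqref{eq:sys}, \eqref{eq:ctrl}. By the separation principle it equals
$\det(zI-A-BK)\det(zI-F)$.

(iii) The rows of $z\Psi$ are orthonormal, which gives the identity. If
$aA_h=\lambda a$ and $\psi=a\Psi\ne0$, then
$\lambda=\langle z\psi,\psi\rangle/\|\psi\|^2$ by \eqref{eq:AhBh}. Lemma
\ref{lem:fejer} gives $|\lambda|\le\cos(\pi/n)$. \qed

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}
We (i) reduce the learned policy to a noisy copy of \eqref{eq:ctrl}, (ii)
pass to the limit in the regression, and (iii) treat stability and cost. Let
$H_t$ be the time-varying Kalman gain and $F_t=(I-H_tC)A$. Under (A1)--(A2),
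$H_t$ and the error and innovation covariances converge exponentially to
their steady-state values \cite{anderson}. Put $\epsilon=\sqrt{T/N}$ and
$t_0=T-n$.

\medskip\noindent\emph{(i) The learned policy as a noisy controller.}

\begin{appxlem}\ttl{Whiteness of the perturbation}\label{lem:white}
There is a constant $\gamma>0$ with the following property. In each
closed-loop experiment, define $\eta(t)$ by
\begin{equation}\label{eq:noisy}
s(t)=(I-H_tC)(A+B\KR)s(t-1)+H_ty(t)+\gamma\epsilon\,\eta(t).
\end{equation}
Let $\Xi_N$ and $\mc E_N$ have the $M$ columns
$\col(s(t_0),y(t_0+1),\dots,y(T))$ and $\col(\eta(t_0+1),\dots,\eta(T))$.
Then $(\Xi_N,\mc E_N)\Rightarrow(\Xi,\mc E)$. The matrices $\Xi$ and $\mc E$
are independent, and each has independent, identically distributed, centered
Gaussian columns. The column covariance is positive definite for $\Xi$ and
equals $I_n\otimes\Sigma$ for $\mc E$.
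\end{appxlem}
\begin{proof}
Along any trajectory, let $\hat x$ be the true Kalman estimate, $\iota$ its
innovation, and $e=x-\hat x$. Then
\begin{equation}\label{eq:kf}
\begin{aligned}
\hat x(t)&=A\hat x(t-1)+Bu(t-1)+H_t\iota(t),\\
e(t)&=F_te(t-1)+(I-H_tC)w(t-1)-H_tv(t).
\end{aligned}
\end{equation}
Both $\iota$ and $e$ are functions of $(x(0),w,v)$ only. The $\iota(t)$ are
independent $\mc N(0,S_t)$, and $e(t)$ is independent of
$\iota(0),\dots,\iota(t)$. Let $\omega_t$ stack $\Sigma_u^{-1/2}u(j)$ for
$j<t$ and $S_j^{-1/2}\iota(j)$ for $j\le t$. It is a fixed invertible linear
function of $(u_0^{t-1},y_0^t)$, and $\hat x(t)$ is a fixed linear function
of $\omega_t$.

Let $\Omega_t$ and $E_t$ collect $\omega_t$ and $e(t)$ over the open-loop
experiments. Then $\Omega_t$ is standard Gaussian with $O(T)$ rows, and it is
independent of $E_t$. It has full row rank almost surely for large $N$, so
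\eqref{eq:policy} becomes
\[
s(t)=\hat x(t)+\xi(t),\qquad\xi(t)=E_t\Omega_t^\dagger\omega_t .
\]
Comparing with \eqref{eq:noisy} gives
$\gamma\epsilon\,\eta(t)=\xi(t)-F_t\xi(t-1)$. Apply Lemma
\ref{lem:gauss}(i) to $\Omega_T$, of which each $\Omega_t$ is a row
submatrix. Apply it also, with a union bound over $t$, to
$E_t\Omega_t^\T(\Omega_t\Omega_t^\T)^{-1/2}$, whose $O(T)$ columns are
independent Gaussians with bounded covariance. This gives
\begin{equation}\label{eq:conc}
\max_{t\le T}\|\Omega_t\Omega_t^\T/N-I\|=o_P(1),\qquad
\max_{t\le T}\|E_t\Omega_t^\dagger\|=O_P(\epsilon).
\end{equation}

We compare a closed-loop experiment with the ideal loop driven by the same
noise. Let $\bar x(0)=\hat x(0)$ and
$\bar x(t)=(A+BK)\bar x(t-1)+H_t\iota(t)$. Let $\bar\omega_t$ be $\omega_t$
with $u$ replaced by $K\bar x$. These signals are independent of the
open-loop data. Put $\zeta=u-K\hat x=(\KR-K)\hat x+\KR\xi$, and measure
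signals in the $\ell_2$ norm on $[0,T]$. Since $A+BK$ is stable,
$\|\bar x\|+\|\bar\omega_T\|=O_P(\sqrt T)$ and
$\|\hat x-\bar x\|+\|\omega_T-\bar\omega_T\|=O(\|\zeta\|)$. By
\eqref{eq:conc} and Assumption \ref{as:regime},
\[
\|\zeta\|\le\|\KR-K\|\|\hat x\|+O_P(\epsilon\sqrt T)\|\omega_T\|
\le o_P(T^{-1/2})\big(O_P(\sqrt T)+\|\zeta\|\big).
\]
Hence $\|\zeta\|=o_P(1)$, and
$\xi(t)=E_t\Omega_t^\dagger\bar\omega_t+o_P(\epsilon)$.

Let $g=\Omega_{t_0}^\T\bar\omega_{t_0}/N$ and $t_0\le t\le T$. The vector
$\bar\omega_t$ consists of $\bar\omega_{t_0}$ and a bounded number of further
entries, each $O_P(1)$. By \eqref{eq:conc},
\[
\|\Omega_t^\dagger\bar\omega_t-g\|=o_P(\epsilon)+O_P(N^{-1/2})=o_P(\epsilon).
\]
This difference is independent of $E_t$. For a fixed unit vector $a$, the
vector $E_ta$ is centered Gaussian with bounded covariance. Therefore
$\xi(t)=E_tg+o_P(\epsilon)$, and
\begin{equation}\label{eq:eta}
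\gamma\epsilon\,\eta(t)=(E_t-F_tE_{t-1})\,g+o_P(\epsilon),\qquad t_0<t\le T .
\end{equation}

Let $\Sigma_x$ be the limit of the covariance of $\bar x(t)$, and set
$\gamma^2=p+\operatorname{tr}(\Sigma_u^{-1}K\Sigma_xK^\T)$. Index the
closed-loop experiments by $i,j$. The vectors $\bar\omega^i_{t_0}$ are
independent centered Gaussians. Their covariance has bounded norm and trace
$(\gamma^2+o(1))T$, so their inner products have variance $O(T)$. With
\eqref{eq:conc}, this gives
$(g^i)^\T g^j=\gamma^2\epsilon^2(\delta_{ij}+o_P(1))$.

By \eqref{eq:kf}, the columns of the matrices $E_t-F_tE_{t-1}$, for
$t_0<t\le T$, are independent centered Gaussians whose covariance tends to
$\Sigma$. They are independent of $\Omega_{t_0}$ and of the closed-loop
initial states and noise. Conditionally on these, the vectors
$(E_t-F_tE_{t-1})g^i/(\gamma\epsilon)$ are jointly centered Gaussian, and
their covariance tends in probability to $I_{nM}\otimes\Sigma$.

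Finally, $s(t_0)=\bar x(t_0)+o_P(1)$ and
$y(t)=C(A+BK)\bar x(t-1)+\iota(t)+o_P(1)$. Up to $o_P(1)$, each column of
$\Xi_N$ is thus a convergent unit triangular transformation of
$\col(\bar x(t_0),\iota(t_0+1),\dots,\iota(T))$, which is fixed by the
conditioning above. This proves joint convergence and independence. The limit
covariance is positive definite because $(A+BK,H)$ is controllable, by (A3)
and $A_c=(A+BK)-HC(A+BK)$.
\end{proof}

\noindent\emph{(ii) The limit of the regression.}
Iterating \eqref{eq:noisy} gives
\begin{equation}\label{eq:Z}
Z=\mc O_N\Xi_N+\gamma\epsilon\,\mc T_N\mc E_N,\qquad
U_+=\mc O'_N\Xi_N+\gamma\epsilon\,\mc T'_N\mc E_N .
\end{equation}
The four coefficient matrices are polynomials in $\KR$ and
$H_{t_0+1},\dots,H_T$. They converge in probability to their values
$\mc O,\mc T,\mc O',\mc T'$ at $K$ and $H$. By observability, $\mc O$ has
full column rank $n+np$. The exact gains are the solutions of
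$\Theta\mc O=\mc O'$.

Let the rows of $V$ be the coefficient vectors of $[d_\psi,\,-z\psi H]$, for
$\psi$ a row of $\Psi$. They form a basis of the left kernel of $\mc O$, and
$\Theta(\Gamma)=\Theta(0)-\Lambda\Gamma V$. Let $[\Psi]$ and $[P]$ be the
coefficient matrices of $\Psi$ and $P$, each with $n^2$ columns. By
\eqref{eq:resid}, $V\mc T=[\Psi]$ and $\mc T'-\Theta(0)\mc T=\Lambda[P]$. Set
\[
\Pi_N=I-\mc O_N\mc O_N^\dagger,\qquad V_N=V\Pi_N,\qquad
\Theta_N=\mc O_N'\mc O_N^\dagger+\Theta(0)\Pi_N .
\]
Then $V_N\to V$ and $\Theta_N\to\Theta(0)$ in probability. With probability
tending to one, $V_N\mc O_N=0$, $\Theta_N\mc O_N=\mc O_N'$, and
$\col(\mc O_N^\dagger,V_N)$ is invertible. By Lemma \ref{lem:white},
\begin{equation}\label{eq:three}
(Z_1,Z_2,Z_3):=\Big(\mc O_N^\dagger Z,\ \frac{V_NZ}{\gamma\epsilon},\
\frac{\Lambda^{-1}(U_+-\Theta_NZ)}{\gamma\epsilon}\Big)
\Rightarrow\big(\Xi,\,[\Psi]\mc E,\,[P]\mc E\big).
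\end{equation}
The rows of $\Psi$ and $P$ are orthonormal for \eqref{eq:ip}. So the three
limits are independent, and the last two are standard Gaussian. Since
$M\ge n(m+p)$, the limit of $\col(Z_1,Z_2)$ has full row rank almost surely.
With probability tending to one,
\[
\KG=\Theta_N+\gamma\epsilon\,\Lambda\Gamma_1\mc O_N^\dagger+\Lambda\Gamma_2V_N,
\qquad[\Gamma_1\ \Gamma_2]=Z_3\col(Z_1,Z_2)^\dagger,
\]
and $[\Gamma_1\ \Gamma_2]$ converges in distribution by continuity. Let the
columns of $\Upsilon$ be an orthonormal basis of $\ker\Xi$, which has
dimension $M-n-np=k+h-m$. Projecting out the regressor $\Xi$ shows that the
limit of $\Gamma_2$ is $([P]\mc E\Upsilon)([\Psi]\mc E\Upsilon)^\dagger$. By
Lemma \ref{lem:t} it has the symmetric density \eqref{eq:t}. Hence
$\KG\Rightarrow\Theta(\Gamma)$.

\medskip\noindent\emph{(iii) Stability and cost.}
If $\hat A=A_h-B_h\Gamma$ has an eigenvalue on the unit circle, then
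$\det(I-\hat A\otimes\hat A)=0$. This polynomial in $\Gamma$ does not vanish
at $0$, so the event is null. The poles are continuous in $\Theta$, so Lemma
\ref{lem:exact}(ii) shows that the probability of instability tends to
$\beta_k$. By Lemma \ref{lem:exact}(iii), $A_h$ is stable and $(A_h,B_h)$ has
controllability Gramian $I$. Thus both the stable and the unstable choices of
$\Gamma$ contain open sets, and $0<\beta_k<1$.

A stabilizing gain has finite cost. We show next that almost every other gain
has infinite cost. For almost every $D_u$, the roots of $\det D_u$ are
simple. At a root $\lambda\ne0$ with left null vector $b$, the equation
$bD_y(\lambda)=0$ is a proper linear condition on $D_y$. So, for almost every
$\Theta$, the matrix $[D_u(\lambda)\ D_y(\lambda)]$ has full row rank for all
$\lambda\ne0$. Suppose that such a gain has a pole with $|\lambda|\ge1$, and
let $[a\ b]\ne0$ satisfy $[a\ b]\mc D(\lambda)=0$. Then
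$(a,bD_y(\lambda))\ne0$. Write $[a\ b]\mc D(z)=(z-\lambda)r(z)$. The signal
$\chi=r(\sigma)\col(x,u)$ obeys
\[
(\sigma-\lambda)\chi=aw+bD_y(\sigma)v .
\]
For $n\le j<t$, the coefficient of $(w(j),v(j))$ in $\chi(t)$ is
$\lambda^{t-1-j}(a,bD_y(\lambda))$. Hence $\E|\chi(t)|^2\to\infty$. Since
$(A,Q_x^{1/2})$ is observable and $R_u\succ0$, $\E|\chi(t)|^2$ is bounded by
a fixed affine function of the expected stage costs at times
$t,\dots,t+2n$. Therefore $J(\Theta)=\infty$.

It remains to check that $\KG$ avoids the exceptional null set. Given the
open-loop data, the columns of $\col(Z,U_+)$ are independent centered
Gaussians with a common covariance. Applying \eqref{eq:three} to $n(m+p)+m$
experiments shows that this covariance is nonsingular with probability
tending to one. When it is, $U_+Z^\dagger$ is a nondegenerate Gaussian given
$Z$, and so it has a density. \qed

\subsection{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}
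Write $\Gamma=W^{-1/2}G$ as in Lemma \ref{lem:t}. Let $\mc S$ be the set of
$\Gamma$ for which $A_h-B_h\Gamma$ is stable, and let
$\Phi(z)=(zI-A_h)^{-1}B_h$. Then
\[
\Psi=\Phi P,\qquad f_\Gamma:=\det(I+\Gamma\Phi)=q_\Gamma/q_0 .
\]
Let $\nu$ be the uniform probability measure on angles $\theta\in[0,2\pi)$.

\begin{appxlem}\ttl{Properties of $\Phi$}\label{lem:Phi}
Let $z=re^{i\theta}$ with $r>1$, let $c\in\mathbb C^m$ be a unit vector, and
let $\phi=\Phi(z)c$. Then
\[
\|\phi\|^2\le\frac1{r^2-1},\qquad|\phi^\T\phi|\le\frac1{|\sin\theta|},\qquad
\int\Phi(re^{i\theta})\Phi(re^{i\theta})^*\,d\nu\preceq I .
\]
\end{appxlem}
\begin{proof}
Complete $[A_h\ B_h]$ to a real orthogonal matrix. It sends $\col(\phi,c)$ to
$\col(z\phi,c')$ for some $c'$. Hence $(r^2-1)\|\phi\|^2=1-\|c'\|^2$ and
$(z^2-1)\phi^\T\phi=c^\T c-c'^\T c'$. The first two bounds follow, because
$|z^2-1|\ge2|\sin\theta|$. The integral equals
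$\sum_{j\ge0}r^{-2j-2}A_h^jB_hB_h^\T(A_h^\T)^j$, which is at most the Gramian
$I$.
\end{proof}

\begin{appxlem}\ttl{Three-point test}\label{lem:three}
Let all roots of a polynomial $q$ lie in the open unit disc, and fix
$\theta$. For $t>0$, the function $\log|q(e^{t+i\theta})|$ is nondecreasing
in $t$ and convex in $\log t$.
\end{appxlem}
\begin{proof}
A root $\lambda$ contributes $\operatorname{Re}(1-\lambda e^{-t-i\theta})^{-1}$
to the derivative in $t$. This is a positive harmonic function of
$t+i\theta$ in the right half-plane. By Harnack's inequality its logarithmic
derivative in $t$ is at least $-1/t$, so its product with $t$ is
nondecreasing.
\end{proof}

\noindent\emph{(i) The bound on the probability of stability.}
We show that, at a fixed fraction of the angles, a perturbation of size
$O(n^{-1/2})$ violates the three-point test with a margin. This keeps
$\Gamma$ away from $\mc S$ on average, and Lemma \ref{lem:gauss}(iii) then
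applies. Let $n_0=\max\{8\cdot10^5,16m\}$, $a=128000$, and
\[
z_j=\exp(a^j/n+i\theta)\quad(j=0,1,2),\qquad
\|\Gamma\|_\theta=\max_j\|\Gamma\Phi(z_j)\| .
\]
By Lemma \ref{lem:Phi},
\begin{equation}\label{eq:seminorm}
\|\Phi(z_j)\|^2\le\frac{n}{2a^j},\qquad
\int\|\Gamma\|_\theta^2\,d\nu\le3\|\Gamma\|_\Fro^2 .
\end{equation}

\emph{Step 1: good angles.}
Let $\tilde\Psi=\Psi(z_0)\Sigma^{1/2}$ and $\tilde P=P(z_0)\Sigma^{1/2}$, so
that $\tilde\Psi=\Phi(z_0)\tilde P$. By orthonormality and Parseval's
identity,
\[
\int\|\tilde\Psi\|_\Fro^2\,d\nu\ge h\ge\frac{nm}2,\qquad
\int\|\tilde P\|_\Fro^2\,d\nu\le e^2m .
\]
The matrix $\tilde\Psi$ has rank at most $m$, and
$\|\tilde\Psi\|^2\le\sum_{j<n}|z_0|^{2j}\le e^2n$. So
$\|\tilde\Psi\|_\Fro^2\le e^2nm$ at every angle, and
$\|\tilde\Psi\|_\Fro^2\ge nm/4$ on a set of measure at least
$1/(4e^2)>1/30$. The function $\log|q_0(z_2)/q_0(z_1)|$ is nonnegative, and
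by Jensen's formula its mean is $h(a^2-a)/n\le ma^2$. Call $\theta$
\emph{good} if
\[
\|\tilde\Psi\|_\Fro^2\ge\frac{nm}4,\qquad\|\tilde P\|_\Fro^2\le1000m,\qquad
\log\Big|\frac{q_0(z_2)}{q_0(z_1)}\Big|\le200ma^2,\qquad|\sin\theta|\ge\frac1{100}.
\]
The last three conditions fail on sets of measure at most $0.008$, $0.005$,
and $0.007$, the first two by Markov's inequality. Hence the good angles have
measure at least $1/100$.

\emph{Step 2: a small destabilizing perturbation.}
Let $\theta$ be good. Since
$\|\Phi(z_0)\|\ge\|\tilde\Psi\|_\Fro/\|\tilde P\|_\Fro$, there is a unit
vector $c$ such that $\phi=\Phi(z_0)c$ has $\|\phi\|^2\ge n/4000$. By Lemma
\ref{lem:Phi}, $|\phi^\T\phi|\le100\le\|\phi\|^2/2$. The Gram matrix of
$\operatorname{Re}\phi$ and $\operatorname{Im}\phi$ has least eigenvalue
$(\|\phi\|^2-|\phi^\T\phi|)/2\ge\|\phi\|^2/4$. So there is a real matrix
$\Gamma_\theta$ with
\[
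\Gamma_\theta\phi=-c,\qquad\|\Gamma_\theta\|_\Fro^2\le16000/n .
\]
Thus $I+\Gamma_\theta\Phi(z_0)$ is singular. By \eqref{eq:seminorm},
$\|\Gamma_\theta\Phi(z_0)\|\le90$, and $\|\Gamma_\theta\Phi(z_j)\|\le1/4$ for
$j=1,2$.

Choose $\tau\in(0,1/8]$, depending only on $m$, such that
$2\tau\,92^{m-1}8^me^{200ma^2}<1$. If
$\|\Gamma'-\Gamma_\theta\|_\theta\le2\tau$, then bounding singular values
gives
\[
|f_{\Gamma'}(z_0)|\le2\tau\,92^{m-1},\qquad|f_{\Gamma'}(z_1)|\ge2^{-m},\qquad
|f_{\Gamma'}(z_2)|\le2^m .
\]
If $\Gamma'\in\mc S$, then Lemma \ref{lem:three} gives
$|q_{\Gamma'}(z_1)|^2\le|q_{\Gamma'}(z_0)||q_{\Gamma'}(z_2)|$. It also gives
$|q_0(z_0)|\le|q_0(z_1)|$, and so
\[
|f_{\Gamma'}(z_1)|^2\le e^{200ma^2}|f_{\Gamma'}(z_0)||f_{\Gamma'}(z_2)| .
\]
The last two displays are incompatible. Therefore
\begin{equation}\label{eq:far}
\|\Gamma'-\Gamma_\theta\|_\theta>2\tau\qquad
\text{for all }\Gamma'\in\mc S\text{ and all good }\theta .
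\end{equation}

\emph{Step 3: concentration.}
By Lemma \ref{lem:gauss}(i) with $t=\sqrt k/4$, the event
$kI/4\preceq W\preceq4kI$ fails with probability at most $2e^{-k/32}$.
Condition on such a $W$. The real and imaginary parts of the columns of the
$\Phi(z_j)$ span at most $6m$ dimensions. Since $k\ge n$,
\eqref{eq:seminorm} shows that $\|\Gamma\|_\theta$ is at most twice the norm
of $G$ restricted to this span. Hence
$\Prob[\|\Gamma\|_\theta\le\tau\mid W]\ge\kappa$, where $\kappa>0$ is the
probability that an $m\times6m$ standard Gaussian matrix has norm at most
$\tau/2$. With $c_2=32000$, Lemma \ref{lem:gauss}(ii) gives, for good
$\theta$,
\[
\Prob\big[\|\Gamma-\Gamma_\theta\|_\theta\le\tau\mid W\big]
\ge\kappa\,e^{-\|W^{1/2}\Gamma_\theta\|_\Fro^2/2}\ge\kappa\,e^{-c_2k/n}.
\]
On the event in brackets, \eqref{eq:far} gives
$\|\Gamma-\Gamma'\|_\theta\ge\tau$ for all $\Gamma'\in\mc S$. By
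\eqref{eq:seminorm},
\[
3\dist(\Gamma,\mc S)^2\ge\tau^2\,
\nu\{\theta\text{ good}:\|\Gamma-\Gamma_\theta\|_\theta\le\tau\}.
\]
Choosing $\Gamma_\theta$ measurably and taking expectations yields
$\E[\dist(\Gamma,\mc S)^2\mid W]\ge\tau^2\kappa e^{-c_2k/n}/300$. Also
$\dist(G,W^{1/2}\mc S)^2\ge\frac k4\dist(\Gamma,\mc S)^2$. By Lemma
\ref{lem:gauss}(iii),
\[
\Prob[\Gamma\in\mc S\mid W]\le e^{-2x},\qquad x=c_1ne^{-c_2k/n},\qquad
c_1=\tau^2\kappa/4800 .
\]
Since $x\le n/64$ and $k\ge n\ge n_0$, we have $2e^{-k/32}\le e^{-x}/2$.
Removing the conditioning gives
$1-\beta_k\le e^{-2x}+\frac12e^{-x}(1-e^{-2x})\le e^{-x}$.

\medskip\noindent\emph{(ii) The sufficient number of experiments.}
Let $\lambda$ be a hidden pole with $|\lambda|\ge1$. Multiplying
\eqref{eq:shift} by a left eigenvector gives
\[
g:=(z-\lambda)\psi=b(P+\Gamma\Psi),
\]
where $\psi\ne0$ lies in the complexification of $\mc V$. Then $b\ne0$, and
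we scale so that $\|b\|=1$. Thus $\|g\|^2=1+\|b\Gamma\|^2$. Expanding
$\|\psi\|^2=\|z\psi\|^2=\|\lambda\psi+g\|^2$ and using $P\perp\mc V$ gives
\begin{equation}\label{eq:key}
\|g\|^2\le2\operatorname{Re}\langle b\Gamma\Psi,-\lambda\psi\rangle .
\end{equation}
We have
$-\lambda\psi=\sum_{j=0}^{n-2}(z/\lambda)^jg-\lambda(z/\lambda)^{n-1}\psi$,
and the last term is orthogonal to $\Psi$, which has degree at most $n-2$.
Let $C_j\in\real^{h\times m}$ be the matrix of inner products between the
rows of $\Psi$ and those of $z^jP$, so that $\|C_j\|\le1$. Substituting in
\eqref{eq:key} shows that every $\Gamma\notin\mc S$ satisfies
\begin{equation}\label{eq:crit}
1\le2\sum_{j=0}^{n-2}\|\Gamma C_j\|+2n\|\Gamma\|^2 .
\end{equation}

Let $t=\sqrt{2\log(3/\delta)}$ and $r=2\sqrt m+t$. Then
$r^2\le6(m+\log(3/\delta))$, so $\sqrt k\ge6nr$. The function
$\sum_j\|GC_j\|$ is $n$-Lipschitz with mean at most $2n\sqrt m$. By Lemma
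\ref{lem:gauss}(i), with probability at least $1-\delta$,
\[
\sum_j\|GC_j\|\le nr,\qquad\|G\|\le\sqrt n\,r,\qquad\|W^{-1/2}\|\le2/\sqrt k .
\]
The right side of \eqref{eq:crit} is then at most $2/3+2/9<1$, so
$\Gamma\in\mc S$.

\medskip\noindent\emph{(iii) The exponent.}
If $|\lambda|=1$ above, Lemma \ref{lem:fejer} gives
$\|g\|\ge2\sin(\frac{\pi}{2n})\|\psi\|$. Then \eqref{eq:key} gives
$\|b\Gamma\|\ge\sin(\frac\pi{2n})\|g\|$, that is,
$\|b\Gamma\|\ge\tan\frac\pi{2n}$. The segment from $0$ to any
$\Gamma\notin\mc S$ contains a point with a hidden pole on the unit circle.
So $\Gamma\notin\mc S$ implies
$\det(I+\Gamma\Gamma^\T)\ge1+\|\Gamma\|^2\ge\cos^{-2}\frac\pi{2n}$. If $a_k$
is the constant that normalizes \eqref{eq:t}, comparison with the density for
$k=m$ gives
\[
\beta_k\le\frac{a_k}{a_m}\Big(\cos\frac\pi{2n}\Big)^{k-m}.
\]
The function \eqref{eq:t} is at least $e^{-1/2}$ on the ball
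$\|\Gamma\|_\Fro^2\le1/(k+h)$, so $a_k$ grows at most polynomially in $k$.
\qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
The pair $(A_h,B_h)$ is determined by $(A_c,K,\Sigma)$, up to the choice of
orthonormal bases. This choice does not affect $\beta_k$, because
\eqref{eq:t} is invariant under rotations on both sides. We first show that
the triple can be prescribed almost freely.

\begin{appxlem}\ttl{Realization by LQG problems}\label{lem:real}
Let $A_\star$ be stable, let $K_\star$ have rank $m$, and let
$(A_\star,K_\star)$ be observable. Let $\Sigma_\star\succeq0$ make
\eqref{eq:ip} positive definite on the space $\mc V_+$ of
$(A_\star,K_\star)$. Then each neighborhood of the pair $(A_h,B_h)$ of
$(A_\star,K_\star,\Sigma_\star)$ contains, in suitable bases, the pairs of a
nonempty open set of problems with $p$ outputs.
\end{appxlem}
\begin{proof}
The spaces $\mc V$ and $\mc V_+$ are kernels of
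$\psi\mapsto\psi(zI-A_c)(I-K^\dagger K)$. Their dimensions are constant near
$(A_\star,K_\star)$, so they vary continuously, and so do suitable
orthonormal bases. They are unchanged when $K$ is multiplied by a scalar
$r>0$. It thus suffices to bring $(A_c,rK,\Sigma)$ close to
$(A_\star,K_\star,\Sigma_\star)$.

Take $A$ near $A_\star$, stable, with distinct nonzero eigenvalues. Take
$Q_w\succ0$ near $\Sigma_\star$, and $Q_x=\Sigma_0=I$. Let
$M_o=A^\T M_oA+I$ and $M_c=AM_cA^\T+Q_w$. Choose $B$ such that $(A,B)$ is
controllable and $-B^\T M_oA$ is near $K_\star$. Choose $C$ such that $(A,C)$
is observable and $(A,M_cC^\T)$ is controllable. Both choices are possible
because these rank conditions hold for generic $B$ and $C$. Let $R_u=rI$ and
$R_v=rI$. As $r\to\infty$, the Riccati solutions tend to $M_o$ and $M_c$, so
\[
rK\to-B^\T M_oA,\qquad rH\to M_cC^\T,\qquad A_c\to A,\qquad\Sigma\to Q_w .
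\]
For large $r$, (A3) holds and the triple is as close as required. Both
properties persist under small changes of the problem.
\end{proof}

Let $A_\star=\blkdiag(\mc J,0_{m-1})$, where $\mc J$ is the upper shift
matrix of size $n-m+1$. Let $K_\star$ select the first coordinate and the
last $m-1$ coordinates. Let $\psi^1=[z^{n-m},\dots,z,1,0,\dots,0]$, and let
$\psi^2,\dots,\psi^m$ be the last $m-1$ coordinate rows. Reading
\eqref{eq:module} entry by entry gives
\[
\mc V=\Big\{\sum_ig_i\psi^i:\deg g_i<h_i\Big\},\qquad
\mc V_+=\Big\{\sum_ig_i\psi^i:\deg g_i\le h_i\Big\},
\]
where the $g_i$ are scalar polynomials, $h_1=m-1$, and $h_i=n-1$ for
$i\ge2$. Given a scalar polynomial $\varphi\ne0$ of degree at most $n-m$,
write $\varphi=[z^{n-m},\dots,1]\,c$ and set
$\Sigma_\star=\blkdiag(cc^\T,I_{m-1})$. With Euclidean norms of coefficients
on the right,
\[
\Big\|\sum_ig_i\psi^i\Big\|^2=\|g_1\varphi\|^2+\sum_{i\ge2}\|g_i\|^2 ,
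\]
so Lemma \ref{lem:real} applies. Let $\Phi_\star$ be the function $\Phi$ of
this triple. It is determined by $\Psi=\Phi_\star P$.

\medskip\noindent\emph{(i) Easy problems.}
Take $\varphi=1$. The rows of $\Psi$ are $z^j\psi^i$ with $j<h_i$, and those
of $P$ are $z^{h_i}\psi^i$. The columns of $\Phi_\star$ have disjoint
supports and entries $z^{-h_i},\dots,z^{-1}$. So $\Phi_\star$ is a polynomial
in $1/z$ of degree less than $n$, and its norm on the unit circle is at most
$\sqrt n$. By Lemma \ref{lem:real}, an open set of problems has
$\sup_{|z|=1}\|\Phi-\Phi_\star\|<1$.

By Bernstein's inequality, $\sup_{|z|=1}\|G\Phi_\star\|$ is at most twice the
maximum over $7n$ equally spaced points. At each point, $\|G\Phi_\star\|$ is
$\sqrt n$-Lipschitz in $G$. Its mean is at most $4\sqrt{nm}$, as is seen by
separating real and imaginary parts. Let $t=\sqrt{2\log(9n/\delta)}$. Apply
Lemma \ref{lem:gauss}(i) at these points, to $\|G\|$, and to $W$. With
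probability at least $1-\delta$,
\[
\sup_{|z|=1}\|G\Phi\|\le\sqrt n\,(10\sqrt m+3t),\qquad
\sigma_{\min}(W^{1/2})\ge\sqrt k-\sqrt m-t .
\]
For a large enough absolute $c_3$, this gives
$\sup_{|z|=1}\|\Gamma\Phi\|<1$. The small-gain theorem then yields
$\Gamma\in\mc S$.

\medskip\noindent\emph{(ii) and (iii) Hard problems.}
We start with a bound valid for any problem. Let $\mu=\|\Phi(1)\|$. After a
rotation of the rows of $P$, the columns of $\Phi(1)$ are orthogonal and the
first has norm $\mu$. The columns of $G\Phi(1)$ are then independent.
Expanding along the first column,
\[
\det\big(W^{1/2}+G\Phi(1)\big)=a^\T(W^{1/2}e_1+\mu g),
\]
where $g$ is standard Gaussian and independent of $(W,a)$. The cofactor
vector $a$ is a polynomial in $G$ that does not vanish at $G=0$, so $a\ne0$
almost surely. If the determinant is negative, then $q_\Gamma(1)<0$, and
$q_\Gamma$ has a real root larger than $1$. Consequently
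\begin{equation}\label{eq:low}
\beta_k\ge\E\,\mc Q\big(\sqrt{W_{11}}/\mu\big)\ge\mc Q\big(\sqrt k/\mu\big).
\end{equation}
The last step holds because $\mc Q$ is convex and decreasing on $[0,\infty)$
and $\E\sqrt{W_{11}}\le\sqrt k$. Since $W_{11}\sim\chi^2_k$, the middle term
is the mass of $(1/\mu,\infty)$ under the density proportional to
$(1+x^2)^{-(k+1)/2}$. Therefore
\begin{equation}\label{eq:lowexp}
\liminf_k\beta_k^{1/k}\ge(1+\mu^{-2})^{-1/2}.
\end{equation}

Now let $\ell=1+\lfloor\frac{n-1}{m-1}\rfloor$, so that
$\ell\ge\max\{2,\frac n{m-1}\}$, and take
\[
\varphi(z)=\sum_{j=1}^{\ell-1}\sin(\pi j/\ell)\,z^{(j-1)(m-1)} .
\]
Its degree is $(\ell-2)(m-1)\le n-m$. The polynomials $z^j\varphi$, for
$0\le j\le m-2$, are supported on different residues modulo $m-1$. Also
$\langle z^{m-1}\varphi,\varphi\rangle=\cos(\pi/\ell)\|\varphi\|^2$. We may
therefore take $z^j\psi^1/\|\varphi\|$ as the first $m-1$ rows of $\Psi$, and
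\[
\frac{z^{m-1}-\cos(\pi/\ell)}{\|\varphi\|\sin(\pi/\ell)}\,\psi^1
\]
as the first row of $P$. The first column of $\Phi_\star(1)$ then has $m-1$
entries equal to $\cot\frac\pi{2\ell}\ge\ell/2$. Hence
\[
\|\Phi_\star(1)\|\ge\sqrt{m-1}\,\cot\frac\pi{2\ell}>\frac n{2\sqrt m}.
\]
Lemma \ref{lem:real} and \eqref{eq:low} prove (ii). For $m=2$ we have
$\ell=n$, so the supremum of $\mu$ over problems is at least
$\cot\frac\pi{2n}$. Then \eqref{eq:lowexp} and Theorem
\ref{thm:bounds}(iii) prove (iii). \qed

\subsection{Proof of Theorem \ref{thm:fix}}\label{app:fix}
Lemma \ref{lem:white} and \eqref{eq:Z} hold for every fixed $M$. Since
$H_t\to H$ exponentially, they give $Z=\mc O\Xi_N+O_P(\varepsilon_N)$ and
$U_+=\mc O'\Xi_N+O_P(\varepsilon_N)$. As $M\ge n+np$, the limit $\Xi$ has
full row rank almost surely. So $\mc O\Xi_N$ has rank $n+np$ with probability
tending to one, and its pseudoinverse is $O_P(1)$.

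Truncation gives a best approximation of this rank, so
$\|\widetilde Z-\mc O\Xi_N\|\le2\|Z-\mc O\Xi_N\|$. In particular,
$\widetilde Z$ has rank $n+np$ with probability tending to one, and
$\widetilde Z^\dagger=O_P(1)$. For matrices $S,S'$ of equal rank,
$\|S^\dagger-S'^\dagger\|\le3\|S^\dagger\|\|S'^\dagger\|\|S-S'\|$
\cite{wedin}. Therefore
\[
\KT=\mc O'\Xi_N(\mc O\Xi_N)^\dagger+O_P(\varepsilon_N)
=\mc O'\mc O^\dagger+O_P(\varepsilon_N).
\]
The matrix $\mc O'\mc O^\dagger$ is the least-norm solution of
$\Theta\mc O=\mc O'$, so it equals $\Theta^\circ$.

Let $\langle\psi,\psi'\rangle_\circ$ be the Euclidean product of the
coefficients of $[d_\psi,\psi H]$ and $[d_{\psi'},\psi'H]$. The map
$\psi\mapsto[d_\psi,\psi H]$ is injective, commutes with multiplication by
$z$, and sends $\mc V$ to polynomials of degree less than $n$. The squared
$\circ$-norms of the rows of $\Lambda(P+\Gamma\Psi)$ sum to
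$\|\Theta(\Gamma)\|_\Fro^2+m$. At the minimizer, these rows are thus
$\circ$-orthogonal to $\mc V$. By \eqref{eq:shift}, each hidden pole of
$\Theta^\circ$ equals $\langle z\psi,\psi\rangle_\circ/\|\psi\|_\circ^2$ for
some $\psi\ne0$ in the complexification of $\mc V$. Lemma \ref{lem:fejer}
bounds its modulus by $\cos\frac\pi{n+1}$.

So $\Theta^\circ$ is stabilizing. It has the transfer function of
\eqref{eq:ctrl}, and hence it attains $J^*$. The cost is smooth near this
minimizer, which gives the quadratic bound. \qed

\subsection{Derivation of Example \ref{ex:two}}\label{app:ex}
Here $K$ is invertible, so $\mc V$ consists of all constant rows and we may
take $P=z\Psi$. Then $A_h=0$ and $B_h=I$, so the hidden poles are the
eigenvalues of $-\Gamma$. Let $\varrho=\det(I+\Gamma\Gamma^\T)^{1/2}$ and
write
\[
\Gamma=\begin{bmatrix}a+c&d-b\\d+b&a-c\end{bmatrix},\qquad
\alpha=\frac{(1-\det\Gamma,\,2a,\,2b)}\varrho,\qquad
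\alpha'=\frac{(1+\det\Gamma,\,2c,\,2d)}\varrho .
\]
Define $\theta_\pm\in(-\frac\pi2,\frac\pi2)$ by
$\tan\theta_\pm=\sqrt{a^2+b^2}\pm\sqrt{c^2+d^2}$. Then
\[
\varrho=\sec\theta_+\sec\theta_-,\qquad\alpha_1=\cos(\theta_++\theta_-),\qquad
\alpha_1'=\cos(\theta_+-\theta_-).
\]
Thus $\Gamma\mapsto(\alpha,\alpha')$ is a bijection onto the pairs of unit
vectors with $\alpha_1+\alpha_1'>0$, and $\alpha_1+\alpha_1'=2/\varrho$. Use
polar coordinates for $(a,b)$ and for $(c,d)$. The two polar angles are
uniform, and the radial part of Lebesgue measure is proportional to
\[
(\tan^2\theta_+-\tan^2\theta_-)\,d\tan\theta_+\,d\tan\theta_-\ \propto\
\varrho^4\,d\alpha_1\,d\alpha_1' .
\]
So \eqref{eq:t} becomes the density proportional to
$(\alpha_1+\alpha_1')^{k-2}$ on $\{\alpha_1+\alpha_1'>0\}$, with respect to
the uniform measure on the two spheres.

The stability conditions $\det\Gamma<1$ and
$|\operatorname{tr}\Gamma|<1+\det\Gamma$ read $\alpha_1>0$ and
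$|\alpha_2|<\alpha_1'$. Under the uniform measure, each coordinate is uniform
on $[-1,1]$. Integrating out $\alpha_1'$ gives, with $\alpha$ uniform,
\[
1-\beta_k=\frac{\E\big[1_{\{\alpha_1>0\}}\big((1+\alpha_1)^{k-1}
-(\alpha_1+|\alpha_2|)^{k-1}\big)\big]}{\E\big[(1+\alpha_1)^{k-1}\big]}
=\frac{2^k-1-k\,\E\big[(|\alpha_1|+|\alpha_2|)^{k-1}\big]}{2^k},
\]
which is \eqref{eq:two}. For $k=4$, we have $\E|\alpha_1|^3=1/4$ and
$\E[|\alpha_1|\alpha_2^2]=1/8$. The expectation in \eqref{eq:two} is then
$5/4$, and $\beta_4=6/16$. \qed

\end{document}
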